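# OPTIMAL QUERY LEAKAGE FOR CLUSTER IDENTIFICATION AT A PRESCRIBED POSTERIOR ERROR EXPONENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner who clusters $N$ items from noisy pairwise responses attains the optimal posterior error exponent $\Gamma^*$ by fitting its queries to the unknown partition. We ask how much those queries must reveal to someone who never sees the responses. For every exchangeable prior and every $\rho$ bounded away from one, we determine, within $O(1)$ per item, the least mutual information between the partition and the queries of a rule attaining $\rho\Gamma^*$. The lower bound covers all adaptive rules, and an explicit two-round algorithm matches it. For fixed $\rho$, the worst-case leakage is $\frac12N\log N+O(N)$, half the description length of a general partition. Under the uniform prior it is only $N\log\log N+O(N)$. For a fixed number $M$ of equal clusters and $\rho\ge1/M$, the entropy that can remain hidden is $\Theta(\log(1/\rho))$ per item, so exactly optimal rules reveal all but $o(N)$ nats. We find this last trade-off exactly for rules that spread their queries over many pairs.

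## 1 INTRODUCTION

Same-cluster queries let a learner recover a partition from annotators who cannot name the clusters (Mazumdar & Saha, 2017; Chen et al., 2023). When responses are noisy and queries can be repeated, the best allocation solves a max–min Kullback–Leibler (KL) problem. Teo et al. (2026) show that its value $\Gamma^*$ governs the fixed-confidence query complexity. Anonymous (2026) shows that $\Gamma^*$ is also the optimal almost-sure decay rate of the posterior error under a fixed budget, and attains it by posterior sampling.

The optimal allocation depends on the partition. This dependence drops out of the learner's posterior, because the sampling rule cancels in the likelihood. It does not drop out for an observer who sees only which pairs were requested. In patient record linkage, for example, the server that supplies the records sees exactly this. We therefore ask:

> *How much information about the partition must the queries carry if the posterior error is to decay at a fraction $\rho$ of the optimal rate?*

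The same quantity measures adaptivity in bits, since all this information must pass from the responses to the choice of queries.

Two effects compete. Ruling out splits requires queries inside clusters, and these become more revealing as the number $M$ of clusters grows. Ruling out merges requires queries between all $\binom M2$ pairs of clusters, and these reveal little. Once merges dominate the budget, the learner can afford to disguise its within-cluster queries. Leakage therefore peaks at $M\asymp\sqrt N$.

We make three contributions.

- **A universal leakage lower bound.** We bound the leakage of every adaptive rule by an explicit function of the cluster sizes. The proof counts the partitions that a single allocation can serve.
- **A bundling algorithm with a matching upper bound.** The algorithm groups clusters of similar size at random and lets its queries depend on the groups. It knows neither the number of clusters nor the response probabilities, and it matches the lower bound within $O(1)$ per item.
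- **A finer trade-off for few clusters.** For equal clusters, we determine the hidden entropy up to absolute constant factors all the way to $\rho=1$. For diffuse rules we determine it exactly.

## 2 PROBLEM SETTING

Let $\mathcal I$ be the set of pairs in $[N]$. A partition $c$ has clusters $A_1,\dots,A_M$ of sizes $n_1,\dots,n_M$. The multiset of sizes is its *shape*. A query to $e\in\mathcal I$ returns a fresh Bernoulli variable whose mean $\mu_e(c,p,q)$ is $p$ within a cluster and $q$ between clusters.

The true parameters $0<q<1/2<p<1$ are fixed, and implicit constants may depend on them. Write $d$ for the Bernoulli KL divergence, $d_1:=d(p,q)$ and $d_0:=d(q,p)$. Logarithms are natural, and $\log^+:=\max\{\log,0\}$.

Given a budget $T$, a sampling rule chooses pairs $Q_T=(E_1,\dots,E_T)$ adaptively, possibly using private randomness. Let $\widehat\lambda_T$ be their empirical distribution and $c^*$ the true partition.

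**Posterior error and efficiency.** For weights $w\in[0,\infty)^{\mathcal I}$ with total $|w|$, define

$$J(w;c):=\inf_{c'\ne c,\ 0<q'<1/2<p'<1}\ \sum_e w_e\,d\big(\mu_e(c,p,q),\mu_e(c',p',q')\big),\qquad \Gamma^*(c):=\max_{|\lambda|=1}J(\lambda;c).$$

The function $J(\cdot;c)$ is concave and homogeneous. It is also continuous, since $(p',q')$ can be restricted to $[1/2,p]\times[q,1/2]$.

Let $1-\alpha_T$ be the posterior mass of incorrect partitions, under any fixed full-support product prior on the partition and the response parameters. Anonymous (2026, Appendix A.2, Eq. (24)) proves the following for every rule: almost surely, along every subsequence on which $\widehat\lambda_T\to\lambda$, we have $-T^{-1}\log(1-\alpha_T)\to J(\lambda;c^*)$. By compactness and continuity,

$$-\tfrac1T\log(1-\alpha_T)-J(\widehat\lambda_T;c^*)\longrightarrow0\quad\text{almost surely.}\tag{1}$$

A rule is *$\rho$-efficient* if, for every $c^*$, almost surely

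$$\liminf_{T\to\infty}-\tfrac1T\log(1-\alpha_T)\ge\rho\,\Gamma^*(c^*).$$

Theorem 2 of Anonymous (2026) states that their algorithm, PSPCI, is $1$-efficient.

**Query leakage.** For $c^*$ drawn from a distribution $\pi$, define

$$\mathcal L(\pi,\rho):=\inf_{\rho\text{-efficient rules}}\ \limsup_{T\to\infty}I(c^*;Q_T).$$

The infimum includes rules tuned to $(p,q)$, although our algorithms do not use these values. We call $\pi$ *exchangeable* if partitions of the same shape are equally likely. The limit in $T$ is always taken before any limit in $N$.

Our benchmark is

$$\Lambda_\rho(c):=\sum_{a=1}^M(n_a-1)\log^+\frac{K}{n_a},\qquad K:=\frac{\rho N^2}{N+M^2}.\tag{2}$$

The target exponent is of order $\rho/(N+M^2)$, while uniform sampling refutes the splits of $A_a$ at a rate of order $n_a/N^2$. Thus $K/n_a$ is the speed-up that this cluster needs. Every item of the cluster but one pays the logarithm of that speed-up.

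## 3 ALGORITHM

Say that $w$ *connects* $c$ if $w(S,A\setminus S)\ge1$ for every cluster $A$ and every nonempty proper subset $S\subset A$. Say that $w$ *separates* $c$ if $w(A,B)\ge1$ for all distinct clusters $A,B$. With $N'$ denoting the number of items in non-singleton clusters, put

$$V(c):=\frac{N'}{2d_1}+\binom M2\frac1{d_0}.$$

Algorithm 1 builds connecting and separating weights from a coarse description of the partition.

---

**Algorithm 1** Bundled sampling

**Require:** Budget $T$, efficiency $\rho$, and $\delta\in(0,1)$.

1. Query every pair $\lfloor\sqrt T\rfloor$ times in a fixed order, and threshold the empirical means at $1/2$. If the result is not a partition $\widehat c$ with $2\le M\le N-1$, spend the remaining budget in round-robin order and stop.
2. Estimate $d_0,d_1$ from the pooled means, and round to the nearest points $\widehat d_0,\widehat d_1$ of $\{1/N,2/N,\dots,N\}$. Let $\widehat V$ be $V(\widehat c)$ computed with these values. Set
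$$m\leftarrow\min\Big\{N,\ 1+\Big\lfloor\frac{\delta\min\{\widehat d_0,\widehat d_1\}\widehat V}{\rho N}\Big\rfloor\Big\}.$$
3. Put all clusters larger than $N/m$ in one *top bundle*, of nominal size $\lfloor N/m\rfloor+1$.
4. Set $s_1=1$ and $s_{j+1}=\lfloor(1+\delta)s_j\rfloor+1$. Level $j$ consists of the $M_j$ remaining clusters with sizes in $[s_j,s_{j+1})$. Shuffle them uniformly and deal them in turn into $G_j=\lceil M_j/m\rceil$ numbered bundles of nominal size $s_j$.
5. Let $s(i)$ be the nominal size of the bundle containing item $i$. Set $u_{ii'}=1/(s(i)-1)$ if $i,i'$ share a bundle and $s(i)\ge2$, and $u_{ii'}=0$ otherwise. Set $v_{ii'}=1/(s(i)s(i'))$.
6. Let $e_1$ and $e_0$ be the first within-cluster pair and the first between-cluster pair of $\widehat c$. Set
$$w\leftarrow u/\widehat d_1+v/\widehat d_0+\sqrt N\,(\mathbf 1_{e_1}+\mathbf 1_{e_0}).$$
7. Spend the remaining budget in proportions $w/|w|$, with a fixed order and rounding rule.

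---

**Bundles.** An ordinary bundle holds at most $m$ clusters. The weights $u$ and $v$ treat all items of a bundle alike, so they do not show how it divides into clusters.

**Calibration.** The pairs $e_1,e_0$ pin down the response parameters. They prevent an incorrect partition from improving its fit by shifting $(p',q')$.

## 4 THEORETICAL GUARANTEES

**Theorem 1** (Leakage lower bound)**.** *There is $C=C(p,q)$ such that, for all $N\ge2$, $\rho\in(0,1]$ and exchangeable $\pi$, every $\rho$-efficient rule satisfies*

$$\liminf_{T\to\infty}I(c^*;Q_T)\ge\mathbb E_\pi\Lambda_\rho(c^*)-CN.$$

**Theorem 2** (Leakage upper bound)**.** *For $\varepsilon\in(0,1)$ there are $C,N_0$, depending only on $\varepsilon,p,q$, with the following property. If $N\ge N_0$ and $0<\rho\le1-\varepsilon$, then Algorithm 1 with $\delta=\varepsilon/10$ is $\rho$-efficient, and for every $\pi$,*

$$\limsup_{T\to\infty}I(c^*;Q_T)\le\mathbb E_\pi\Lambda_\rho(c^*)+CN.$$

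One algorithm is therefore optimal, within $O(1)$ per item, for all exchangeable priors at once. When $M$ divides $N$, let $\pi_M$ be uniform on partitions into $M$ equal clusters.

**Corollary 1.** *Uniformly in $0<\rho\le1-\varepsilon$, the following hold up to an additive $O_\varepsilon(N)$.*

- *(a) $\mathcal L(\pi_M,\rho)=N\log^+\big(\rho\min\{M,N/M\}\big)$.*
- *(b) $\sup_\pi\mathcal L(\pi,\rho)=N\log^+(\rho\sqrt N)$.*
- *(c) For the uniform distribution on all partitions, $\mathcal L(\pi,\rho)=N\log^+(\rho\log N)$.*
- *(d) Call a set of allocations a $\rho$-menu if, for each $c$, it contains some $\lambda$ with $J(\lambda;c)\ge\rho\Gamma^*(c)$. The logarithm of the least size of a $\rho$-menu is $N\log^+(\rho\sqrt N)$.*

The number $B_N$ of partitions satisfies $\log B_N\sim N\log N$. By (d), $B_N^{1/2+o(1)}$ allocations are necessary and sufficient, whether one wants $1\%$ or $99\%$ of the optimal exponent. Part (c) concerns the prior used by PSPCI. Under that prior, $99\%$ of the optimal exponent is attainable while revealing a vanishing fraction of the partition's entropy.

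For bounded $M$, the entire entropy is $O(N)$, so a finer statement is needed. Let $\phi:[1,\infty)\to\mathbb R$ interpolate $\log$ linearly between consecutive integers. Call a sequence of rules, indexed by $N$, *diffuse* if there are numbers $\kappa_N\to0$ such that, on the support of $\pi_M$, almost surely

$$\limsup_{T\to\infty}\max_e\widehat\lambda_T(e)\le\kappa_N/N.$$

This says that no single pair takes a constant share of an average item's queries.

**Theorem 3** (Hidden entropy for few clusters)**.** *Fix $M\ge2$ and $m\in[1,M]$, put $\rho=1/m$, and let $N\to\infty$ through multiples of $M$. Every limit point $h$ of the hidden entropy per item, $\log M-\mathcal L(\pi_M,\rho)/N$, satisfies*

$$\phi(m)\ \le\ h\ \le\ \min\Big\{\log(2m),\ \ C_*(m-1),\ \ \log M-\tfrac12d\big(\tfrac1m,\tfrac1M\big)\Big\},$$

*where $C_*$ is an absolute constant. For $m>1$, the supremum of the limiting hidden entropy per item over diffuse $\rho$-efficient rules is exactly $\phi(m)$.*

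The first two upper bounds give $h\asymp\log(1/\rho)$ with absolute constants. At integer $m$, they determine $h$ within one bit. At $m=1$, they show that every exactly optimal rule, including PSPCI, reveals all but $o(N)$ nats. The third bound shows that leakage is linear in $N$ as soon as $\rho>1/M$.

## 5 PROOF SKETCH OF THE LEAKAGE LOWER BOUNDS

The first two lemmas turn leakage into a counting problem.

**Lemma 1** (Information value)**.** *Let $2\le M\le N-1$. The estimates below are uniform in $c$ as $N\to\infty$.*

- *(i) If $|\lambda|=1$ and $J(\lambda;c)\ge\gamma>0$, then $d_1\lambda/\gamma$ connects $c$, and $\gamma\le1/V(c)$.*
- *(ii) Suppose that $d_1w$ connects $c$ and $d_0w$ separates $c$. Suppose also that the within-cluster pairs and the between-cluster pairs each have total weight at least $\sqrt N$. Then $J(w;c)\ge1-O(N^{-1/4})$.*
- *(iii) $V(c)\asymp N+M^2$ and $\Gamma^*(c)=(1-o(1))/V(c)$.*

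**Lemma 2** (Counting bounds leakage)**.** *Let $c^*$ be uniform on the partitions of one shape, with $2\le M\le N-1$. Let $f(W)$ be the largest fraction of them connected by a single $w$ with $|w|=W$. For every $\rho$-efficient rule and every $W>d_1/(\rho\Gamma^*(c^*))$,*

$$\liminf_{T\to\infty}I(c^*;Q_T)\ge\log(1/f(W)).$$

The next two lemmas do the counting, for arbitrary weights.

**Lemma 3** (Forest count)**.** *Weights of total at most $W$ on a set $U$ connect at most $(2W)^r/r!$ partitions of $U$ into $|U|-r$ clusters. Weights of total $mN/2$ on $[N]$ connect at most $N^M(2m)^N$ partitions into $M$ non-singleton clusters.*

**Lemma 4** (Count near the minimum weight)**.** *Weights of total $(N+X)/2$ on $[N]$, where $X\ge0$, connect at most*

$$\big(2N(1+X)\big)^M\exp(2300X)$$

*partitions into $M$ non-singleton clusters.*

*Proof sketch of the lower bounds.* *First, efficiency forces connectivity.* The queries determine $\widehat\lambda_T$, and a known multiple of $\widehat\lambda_T$ eventually connects $c^*$. The observer can discard every partition that it does not connect.

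*Second, few partitions survive.* Each surviving partition accounts for spanning forests of total weight at least $2^{-r}$, and different partitions account for different forests. Applying this to the clusters smaller than $K$ gives (2).

*Finally, near $\rho=1$ the survivors are rigid.* On average, an item can send only a little weight outside its cluster. Two surviving partitions then differ on a set with a small boundary. A chaining argument counts such sets at a cost proportional to the excess weight $X$. □

Complete proofs are in the appendix.

## 6 COMPARISON TO RELATED WORKS

The model, the benchmark $\Gamma^*$ and the reduction to merges and splits come from Teo et al. (2026). The posterior criterion and (1) come from Anonymous (2026). Neither work constrains what the queries reveal. Black et al. (2025) and Chakrabarty et al. (2026) measure adaptivity in noiseless partition learning by counting rounds. Rounds are not the obstacle here, since Algorithm 1 uses two and Theorem 1 allows any number.

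An observer who sees queries but not responses appears in private sequential learning (Tsitsiklis et al., 2018; Xu et al., 2019) and in secure best-arm identification (Cohen & Günlü, 2025). The closest analogue of Theorem 3 is the $k$-dimensional result of Xu et al. (2019), where hiding among $L$ candidates costs a factor $L^{1/k}$. Their coordinates are queried separately. A pairwise query involves two unknown labels, so our lower bounds must cover arbitrary weighted graphs. We are not aware of earlier leakage bounds for clustering.

Several tools are borrowed. Lemma 2 is a Fano-type argument, and Corollary 1(d) uses standard random covering. The spanning-tree inequality inside Lemma 3 is due to Ok & Thomassen (2017). Lemma 4 is a cut-counting bound in the tradition of Karger & Stein (1996), and is related in spirit to bounds on non-trivial minimum cuts in simple graphs (Lo & Schmidt, 2017). Its proof combines chaining with spanning paths of low crossing number, an idea of Chazelle & Welzl (1989).

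## 7 CONCLUSIONS AND FUTURE WORK

We determined, within $O(1)$ per item, how much a near-optimal clustering rule must reveal through its queries. Two finer questions remain open. We do not know whether non-diffuse rules can hide more than $\phi(m)$ per item in Theorem 3. Theorem 2 also leaves out the endpoint $\rho=1$, which may cost more when $M\gg\sqrt N$. All our guarantees concern the posterior exponent as $T\to\infty$, and budgets too small for a pass over all pairs would need a different algorithm.

## A PROOF OF THE LEAKAGE LOWER BOUND

Throughout the appendix, $D_i:=\sum_jw_{ij}$, and $\partial U$ is the set of pairs with exactly one endpoint in $U$. We write $H$ for entropy and $h_2$ for binary entropy.

### A.1 The information value (Lemma 1)

(i) Keep $(p',q')=(p,q)$. Splitting $A$ into $S$ and $A\setminus S$ has divergence $d_1\lambda(S,A\setminus S)$. Merging $A$ and $B$ has divergence $d_0\lambda(A,B)$. Both are at least $\gamma$, which gives the first claim. Summing over single-item splits shows that the within-cluster weight is at least $\gamma N'/(2d_1)$. The between-cluster weight is at least $\gamma\binom M2/d_0$. Hence $1\ge\gamma V(c)$.

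(ii) Consider an alternative $(c',p',q')$ with divergence below one. Each between-cluster pair of $c$ contributes, per unit weight, either $d(q,q')$ or $d(q,p')\ge d(q,1/2)$. For large $N$ this forces $d(q,q')\le N^{-1/2}$, so $|q'-q|\le N^{-1/4}$ by Pinsker's inequality. Likewise $|p'-p|\le N^{-1/4}$.

If $c'$ splits a cluster of $c$, the divergence is at least $d(p,q')/d_1$. Otherwise $c'$ merges two clusters, and the divergence is at least $d(q,p')/d_0$. Both ratios are $1-O(N^{-1/4})$.

(iii) Since $N'\ge N-M$ and $M\ge2$,

$$\max\{N/2,M^2/4\}\le N'/2+\tbinom M2\le(N+M^2)/2.$$

Put weight $1/((n_a-1)d_1)$ on each pair inside $A_a$, and weight $1/(n_an_bd_0)$ on each pair between $A_a$ and $A_b$. The total is $V(c)$. Add $\sqrt N$ to one pair of each type. Then (ii) gives $\Gamma^*\ge(1-o(1))/(V+2\sqrt N)$, and (i) gives $\Gamma^*\le1/V$. □

### A.2 From counting to leakage (Lemma 2)

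Let $\mathcal G$ be the event that $W\widehat\lambda_T$ connects $c^*$. Since $d_1/W<\rho\Gamma^*$, equation (1) and Lemma 1(i) give $\mathbb P(\mathcal G)\to1$. Under the product of the marginal laws of $c^*$ and $Q_T$, the event has probability at most $f(W)$. Data processing gives

$$I(c^*;Q_T)\ge\mathbb P(\mathcal G)\log(1/f(W))-h_2(\mathbb P(\mathcal G)).$$

Let $T\to\infty$. □

### A.3 Counting forests (Lemma 3)

Give a forest the product of its edge weights, and let $\tau(w)$ be the total weight of spanning trees. Suppose all cuts of a weighted graph on $n\ge2$ vertices have weight at least one. Its total weight is then at least $n/2$, and contracting an edge preserves the cut condition. The identity

$$(n-1)\tau(w)=\sum_ew_e\,\tau(w/e)$$

gives $\tau(w)\ge2^{1-n}$ by induction, starting from $\tau=1$ at $n=1$.

Thus, if $w$ connects a partition of $U$ into $|U|-r$ clusters, the forests whose components are exactly these clusters have total weight at least $2^{-r}$. Different partitions give different forests. All sets of $r$ edges together have weight at most $W^r/r!$. This proves the first bound.

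For the second, we may assume that some such partition is connected, so every $D_i\ge1$. Choose one root in each of the $M$ components of a forest, and orient its edges toward the roots. Forests with root set $R$ have total weight at most

$$\prod_{i\notin R}D_i\le\prod_iD_i\le m^N,$$

by the arithmetic–geometric mean inequality. There are at most $N^M$ root sets, and $2^r\le2^N$. □

### A.4 Proof of Theorem 1

The shape is a function of $c^*$, so $I(c^*;Q_T)\ge I(c^*;Q_T\mid\text{shape})$. It therefore suffices to treat a single shape. If $M\in\{1,N\}$, then $\Lambda_\rho=0$. Since $\Lambda_\rho\le N\log N$, bounded values of $N$ are absorbed into $C$. In the remaining cases, Lemma 1(iii) allows $W=C_0N^2/K$ in Lemma 2, for a constant $C_0(p,q)$.

Condition on the clusters of size at least $K$. The other $k$ clusters form a uniformly random partition, with prescribed sizes, of the remaining set $U$. Put $r=|U|-k$. With products taken over these small clusters, the number of possibilities is at least

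$$\frac{(k+r)!}{k!\prod_an_a!}\ge\frac{r!}{\prod_an_a^{n_a-1}}.$$

Apply Lemma 3 on $U$, and use $x^r/r!\le\exp(x)$ with $x=\sqrt{2C_0}\,N$. This gives

$$f(W)\le\frac{(2W)^r}{(r!)^2}\prod_an_a^{n_a-1}=\frac{(2C_0N^2)^r}{(r!)^2}\exp(-\Lambda_\rho)\le\exp\big(2\sqrt{2C_0}\,N-\Lambda_\rho\big).$$

Lemma 2 completes the proof. □

## B PROOF OF THE LEAKAGE UPPER BOUND

### B.1 Proof of Theorem 2

**Step 1: the good event.** Take $N$ large enough that $d_0,d_1\in[1/N,N]$. Let $\mathcal E_T$ be the event that thresholding recovers $c^*$ and, when $2\le M\le N-1$, that $|\widehat d_i-d_i|\le1/N$ for $i=0,1$. At fixed $N$, Hoeffding's inequality gives $\mathbb P(\mathcal E_T^c)\le\exp(-\Omega(\sqrt T))$. Almost surely, $\mathcal E_T$ therefore holds for all large $T$.

If $M\in\{1,N\}$, the algorithm then samples uniformly, which is optimal by symmetry and concavity of $J$. Assume from now on that $2\le M\le N-1$.

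**Step 2: efficiency.** Work on $\mathcal E_T$. Each cluster is at least as large as its bundle's nominal size, and only singletons have nominal size one. Hence $u$ connects $c^*$ and $v$ separates $c^*$. Applying Lemma 1(ii) to $(1+O(1/N))w$ gives $J(w;c^*)\ge1-o(1)$, where $o(1)$ refers to $N\to\infty$.

An ordinary bundle of nominal size $s\ge2$ has at most $m(1+\delta)s$ items. Their $u$-degrees are at most

$$\frac{m(1+\delta)s-1}{s-1}\le1+2\big(m(1+\delta)-1\big)\le1+2\delta+4(m-1).$$

The top bundle is empty if $m=1$. Otherwise its degrees are at most $N/\lfloor N/m\rfloor\le2m\le4(m-1)$. Singletons have degree zero. Therefore

$$|u|\le(1+2\delta)N'/2+2(m-1)N.$$

Also $\sum_i1/s(i)\le(1+\delta)M+m$. Since $M,m\le N$,

$$|v|\le\tfrac12\big((1+\delta)M+m\big)^2\le(1+3\delta)\tbinom M2+5M+3(m-1)N.$$

Lemma 1(iii) gives $M+\sqrt N=o(V)$. By the choice of $m$,

$$\rho|w|\le\big(\rho(1+3\delta)+5\delta+o(1)\big)V\le\big(1-\varepsilon/5+o(1)\big)V.$$

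Thus $J(w/|w|;c^*)\ge\rho/V\ge\rho\Gamma^*$ for $N\ge N_0$. Since $\widehat\lambda_T-w/|w|\to0$ as $T\to\infty$, equation (1) proves $\rho$-efficiency.

**Step 3: what the queries depend on.** Let the header $Z_0$ record the shape of $\widehat c$, the values $\widehat d_0,\widehat d_1$, and the pairs $e_0,e_1$. If the algorithm stops in its first step, $Z_0$ records only that fact. The header takes at most $2^NN^8$ values.

Let $Z$ list the bundle of every item, with $Z$ empty if the algorithm stops in its first step. The sequence $Q_T$ is a function of $(Z_0,Z)$. For any reference law $\nu$ depending only on $Z_0$, data processing gives

$$I(c^*;Q_T)\le H(Z_0)+I(\widehat c;Z\mid Z_0)\le O(N)+\mathbb E\log\frac{\mathbb P(Z\mid\widehat c,Z_0)}{\nu(Z)}.\tag{3}$$

Let $N_j$ and $N_\top$ count the items in level $j$ and in the top bundle. Under $\nu$, items choose bundles independently. The top bundle has probability $N_\top/N$, and each bundle of level $j$ has probability $N_j/(NG_j)$.

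**Step 4: the likelihood ratio.** All sums below run over nonempty levels. Each bundle of level $j$ receives at most $2M_j/G_j$ clusters. Since $M_j!\ge(M_j/3)^{M_j}$, the level has at least $(G_j/6)^{M_j}$ equally likely deals. The logarithm in (3) is therefore at most

$$N_\top\log\frac N{N_\top}+\sum_jM_j\log\frac{6N}{N_j}+\sum_j(N_j-M_j)\log\frac{NG_j}{N_j}.$$

The first term is at most $N$. For the second, use $M_j\le N_j/s_j$ and $x\log(6N/x)\le3N$. Since $s_{j+1}\ge(1+\delta)s_j$, this term is at most $3N\sum_j1/s_j\le6N/\delta$.

For the third term, $G_j\le2\max\{1,N_j/(s_jm)\}$ gives

$$\log\frac{NG_j}{N_j}\le\log\frac{2N}{s_jm}+\log^+\frac{s_jm}{N_j}.$$

Every nonempty level has $s_jm\le N$. The last summand thus contributes at most $\sum_js_jm\le2N/\delta$. Since $s_j\ge n_a/2$ within level $j$, the first summand contributes at most

$$\sum_a(n_a-1)\log^+\frac{4N}{n_am}.$$

On $\mathcal E_T$, the choice of $m$ and Lemma 1(iii) give $N/m\le\max\{1,O(K/\delta)\}$. Hence, on this event and for every outcome of the shuffles,

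$$\log\frac{\mathbb P(Z\mid\widehat c,Z_0)}{\nu(Z)}\le\Lambda_\rho(c^*)+CN.\tag{4}$$

Off $\mathcal E_T$, the left side is bounded independently of $T$. Let $T\to\infty$ in (3). □

### B.2 Proof of Corollary 1

We may assume that $N$ is large, since PSPCI is efficient and no rule leaks more than $\log B_N$. Jensen's inequality gives, for every partition,

$$\Lambda_\rho(c)\le\sum_an_a\log\Big(1+\frac K{n_a}\Big)\le N\log\Big(1+\frac{\rho NM}{N+M^2}\Big).\tag{5}$$

(a) Here $K/n_a\asymp\rho\min\{M,N/M\}$. Replacing the factor $N-M$ by $N$ costs at most $M\log(N/M)\le N$.

(b) The upper bound follows from (5) and $N+M^2\ge2M\sqrt N$. For the lower bound, take $\lceil\sqrt N\rceil$ clusters of nearly equal size, so that $K/n_a\asymp\rho\sqrt N$.

(c) For a uniform partition, $\mathbb EM=B_{N+1}/B_N-1\sim N/\log N$ and $\operatorname{Var}M\sim N/\log^2N$ (Flajolet & Sedgewick, 2009). By Chebyshev's inequality, $M$ is within a factor two of $N/\log N$ with probability $1-O(1/N)$. The upper bound now follows from (5).

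For the lower bound, assume $\rho\log N\ge1$ and use

$$\Lambda_\rho\ge(N-M)\log^+K-\sum_an_a\log n_a.$$

The first term has expectation at least $N\log(\rho\log^2N)-O(N)$. The cluster of item $1$ has expected size $1+(N-1)B_{N-1}/B_N\sim\log N$. By Jensen's inequality, the sum has expectation at most $N\log\log N+O(N)$.

(d) A menu yields a $\rho$-efficient rule: estimate the partition as in the first step of Algorithm 1, then use a suitable entry. This rule leaks at most the logarithm of the menu size, so (b) gives the lower bound.

For the upper bound, let $b=\max_c\Lambda_\rho(c)+CN$. For each $c$ with $2\le M\le N-1$, form its header from the rounded true divergences. By (4), the values of $Z$ that the algorithm can produce from $c$ have $\nu$-mass at least $\exp(-b)$. By Step 2, each of them gives a suitable allocation.

For every header, draw $\lceil N^2\exp(b)\rceil$ samples from $\nu$. The probability that some $c$ is missed is at most $B_N\exp(-N^2)<1$. Adding the uniform allocation gives the required menu. □

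## C PROOF OF THE TRADE-OFF FOR FEW CLUSTERS

### C.1 A chaining lemma (Lemma 5)

**Lemma 5.** *Let $R\subset[N]$ be nonempty, and suppose $w(\partial U)\ge1$ for every nonempty $U\subseteq[N]\setminus R$. Let $x_i\ge0$ have sum $X$, and let $\beta\ge0$. Let $\mathcal S$ be a nonempty family of subsets of $[N]$, all with the same intersection with $R$, such that*

$$w\big(\partial(S\triangle S')\big)\le2\min\{x(S\triangle S'),\beta\}\qquad\text{for all }S,S'\in\mathcal S.$$

*Then $\log|\mathcal S|\le420\,X^{3/4}\beta^{1/4}$.*

*Proof.* Measure distance by $x(S\triangle S')$. Distinct members are at distance at least $1/2$. Consider a subfamily with at least two members and diameter at most $\Delta\le X$. Put $b=\min\{\Delta,\beta\}$, so that $1/2\le b\le X$. We show that a fraction at least $\exp(-66\sqrt{bX})$ of this subfamily has diameter at most $\Delta/2$.

**Step 1: an ordering with few switches.** Replace every set by its symmetric difference with one fixed member. The sets now avoid $R$ and have boundary weight at most $2b$. Contract $R$ to a vertex $v_0$. Let $\ell_e$ be the fraction of the sets that cut the pair $e$. Then $\ell$ is a pseudometric, and $\sum_ew_e\ell_e\le2b$.

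Let $k(t)$ count the components of the graph $\{e:\ell_e\le t\}$ that avoid $v_0$. Each has boundary weight at least one, so $k(t)\le2w\{e:\ell_e>t\}$. By Kruskal's algorithm, a minimum spanning tree for $\ell$ has length

$$\int_0^\infty k(t)\,dt\le2\sum_ew_e\ell_e\le4b.$$

Its depth-first order $v_0,v_1,\dots$ is a path of length at most $8b$. By Markov's inequality, at least half of the sets switch membership at most $16b$ times along this path. Keep those sets.

**Step 2: halving the diameter.** Put $\xi_j=x_{v_1}+\dots+x_{v_j}$. Mark $v_0$, and mark $v_j$ whenever $(\xi_{j-1},\xi_j]$ contains a multiple of $1/64$. There are at most $64X$ marks besides $v_0$. Every run of consecutive unmarked vertices has $x$-mass below $1/64$.

Each retained set switches at most $16b$ times along the marks. With $z=\sqrt{b/(4X)}\le1$, the number of possible intersections with the marks is at most

$$\sum_{i\le16b}\frac{(64X)^i}{i!}\le z^{-16b}\exp(64Xz)\le\exp(16b/z+64Xz)=\exp(64\sqrt{bX}).$$

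Two sets that agree on the marks can differ only on runs where one of them switches. There are at most $32b$ such runs, so their distance is at most $b/2\le\Delta/2$. The largest class of sets agreeing on the marks has relative size at least $\frac12\exp(-64\sqrt{bX})\ge\exp(-66\sqrt{bX})$.

**Step 3: iteration.** Start from $\Delta=X$ and repeat until one set remains. This gives

$$\log|\mathcal S|\le66\sum_{l\ge0}\sqrt{X\min\{2^{-l}X,\beta\}}\le66\,X^{3/4}\beta^{1/4}\sum_{l\ge0}2^{-l/4}\le420\,X^{3/4}\beta^{1/4}.\qquad\square$$

### C.2 Counting near the minimum weight (Lemma 4)

We may assume that some such partition exists. Then $x_i:=D_i-1\ge0$ and $\sum_ix_i=X$. In every partition being counted, item $i$ sends weight at most $x_i$ outside its cluster. The total between-cluster weight is therefore at most $X/2$.

Put $r=\lceil\log_2(1+X)\rceil$. For each partition, give its clusters binary words of length $r$ with the following property: for every $j$, the total weight between distinct clusters that share their first $j$ bits is at most $2^{-j}X/2$. Such words exist, because one more random bit per cluster halves this weight in expectation.

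Record the set $R$ of smallest items of the clusters, together with their words. There are at most $(2N(1+X))^M$ records. Let $S_j$ be the set of items whose cluster has $j$th bit equal to one.

Fix the record and $S_1,\dots,S_{j-1}$. Let $w^{(j)}$ be obtained from $w$ by deleting all pairs cut by these sets. It retains every within-cluster pair of every compatible partition. Each cluster meets $R$, so $w^{(j)}(\partial U)\ge1$ for all nonempty $U\subseteq[N]\setminus R$.

Let $S,S'$ be two possible values of $S_j$. They agree on $R$. Every pair in $\partial(S\triangle S')$ has an endpoint in $S\triangle S'$ and lies in $\partial S$ or $\partial S'$. It is thus a between-cluster pair of one of the two corresponding partitions. Hence

$$w^{(j)}\big(\partial(S\triangle S')\big)\le2\min\{x(S\triangle S'),2^{-j}X\}.$$

By Lemma 5, $S_j$ has at most $\exp(420\cdot2^{-j/4}X)$ possible values. The product over $j\ge1$ is at most $\exp(2300X)$.

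Finally, the record and $S_1,\dots,S_r$ determine the partition. Suppose that $c\ne c'$ were both compatible. They have the same number of clusters, so $c'$ splits some cluster of $c$. This puts weight at least one between distinct clusters of $c'$ with identical words, contradicting $2^{-r}X/2<1$. □

### C.3 Proof of Theorem 3

We have $H(\pi_M)=N\log M-O(\log N)$. By Lemma 1, $\Gamma^*=(1+o(1))2d_1/N$ on the support of $\pi_M$.

**Step 1: a diffuse rule hiding $\phi(m)$.** At $m=1$ the bound $h\ge0$ is trivial. Otherwise fix $m'\in(1,m)$. Let $\sigma$ be the permutation-invariant law on lists $L\subseteq[M]$ with sizes in $\{\lfloor m'\rfloor,\lceil m'\rceil\}$ and mean size $m'$. Then $\mathbb E_\sigma\log|L|=\phi(m')$, and $\sum_{L\ni a}\sigma_L/|L|=1/M$ for every $a$. For $\sigma_L>0$ and $a\in L$, fix integers

$$t_{L,a}=N\sigma_L/|L|+O(1)\qquad\text{with}\qquad\sum_{L\ni a}t_{L,a}=N/M.$$

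Run Algorithm 1, with the following change when $\widehat c$ has $M$ equal clusters. Split cluster $a$ uniformly at random into pieces of sizes $t_{L,a}$, and let bundle $L$ be the union of the pieces indexed by $L$. Give each pair inside bundle $L$ weight $1/(\min_at_{L,a}-1)$. Add $N^{-4/3}$ to every pair in $\mathcal I$, and sample in proportion to the resulting $w$.

We have $|w|=(1+o(1))m'N/2$ and $\max_ew_e=O(1/N)$, so the rule is diffuse. Every cut of a piece has weight at least one, and any two pieces are joined by weight $\Omega(N^{2/3})$. Thus $w/d_1$ satisfies the hypotheses of Lemma 1(ii). For large $N$,

$$J(w/|w|;\widehat c)\ge(1-o(1))\frac{2d_1}{m'N}\ge\rho\Gamma^*,$$

so the rule is $\rho$-efficient.

In this branch the queries depend only on the bundle labels $Z$. Given $\widehat c$, the labels are uniform over $\prod_a\big((N/M)!/\prod_Lt_{L,a}!\big)$ values. Overall they take at most $N!/\prod_L(\sum_at_{L,a})!$ values. By Stirling's formula, the logarithm of the second count divided by the first is

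$$N\big(\log M-\phi(m')\big)+O(\log N).$$

The other branches have vanishing probability, and their number of possible query sequences is bounded in $T$. The displayed quantity therefore bounds the limiting leakage. Let $m'\uparrow m$.

**Step 2: the first two upper bounds.** Fix $\bar m>m$. For large $N$, Lemma 2 applies with $W=\bar mN/2$. It suffices to bound $N^{-1}\log|\mathcal F|$, where $\mathcal F$ is the set of partitions into $M$ equal clusters connected by a given $w$ of this total weight. We then let $\bar m\downarrow m$. Lemma 3 gives $\log(2m)$. Lemma 4 with $X=(\bar m-1)N$ gives $C_*(m-1)$, with $C_*=2300$.

In the remaining steps, number the clusters canonically and regard $\mathcal F$ as a subset of $[M]^N$.

**Step 3: the third upper bound.** This is trivial for $m=M$, so take $\bar m<M$. Let each item $i$ independently point to $j$ with probability $w_{ij}/D_i$. For a labeling $c$, let $Y(c)$ count the pointers that join equal labels. If $c\in\mathcal F$, then $\mathbb EY(c)\ge\sum_i1/D_i\ge N/\bar m$. Hence $\mathbb E\exp(tY(c))\ge\exp(tN/\bar m)$ for $t\ge0$.

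Now fix the pointers and draw $c$ uniformly from $[M]^N$. The pointer cycles are vertex-disjoint, so setting aside one arc from each cycle splits the pointers into two forests. On a forest, the agreement indicators are independent with mean $1/M$. Cauchy–Schwarz, followed by averaging over the pointers, gives

$$|\mathcal F|\,M^{-N}\exp(tN/\bar m)\le\Big(1+\frac{\exp(2t)-1}M\Big)^{N/2}.$$

Optimizing $t$ yields $N^{-1}\log|\mathcal F|\le\log M-\frac12d(1/\bar m,1/M)$.

**Step 4: diffuse rules.** Assume $\kappa_N>0$, and add the condition $\max_e\widehat\lambda_T(e)\le2\kappa_N/N$ to the event $\mathcal G$ in the proof of Lemma 2. We then need only consider weights with $\max_ew_e\le\kappa:=\bar m\kappa_N$. Put $\eta=\kappa^{1/4}=o(1)$.

Let $c$ be uniform on $\mathcal F$. Independently of $c$, let $U$ contain each item independently with probability $\eta$. The lists

$$L_i:=\{a:\ w(i,U\cap A_a)\ge\eta(1-\eta)\}$$

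are determined by $U$ and the labels on $U$, and $\mathbb E|L_i|\le D_i/(1-\eta)$.

Given $c$, let $y=w(i,A_{c_i})\ge1$. The variable $w(i,U\cap A_{c_i})$ has mean $\eta y$ and variance at most $\eta\kappa y$. Chebyshev's inequality gives $\mathbb P(c_i\notin L_i)\le\kappa/\eta^3=\eta$. In particular,

$$\mathbb E\max\{1,|L_i|\}\le D_i/(1-\eta)+\eta.$$

The function $\phi$ is concave and increasing, and it equals $\log$ on the positive integers. Therefore

$$\begin{aligned}\log|\mathcal F|=H(c\mid U)&\le\eta N\log M+\sum_iH(c_i\mid L_i)\\&\le2\eta N\log M+Nh_2(\eta)+\sum_i\mathbb E\,\phi\big(\max\{1,|L_i|\}\big)\\&\le N\phi\Big(\frac{\bar m}{1-\eta}+\eta\Big)+o(N).\end{aligned}$$

Let $N\to\infty$ and then $\bar m\downarrow m$. Together with Step 1, this shows that the optimum over diffuse rules is $\phi(m)$. □
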